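# The Limits of Spectral Modification: Directed Graphs, Hypergraphs and Flow Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Koutis and Le proved that every undirected graph has a *spectral maximizer*: a graph with the same cuts that satisfies a linear Cheeger inequality against every demand graph, both up to polylogarithmic factors. We determine how far this principle extends. For directed graphs the best possible loss is $n^{\Theta(1)}$, even with an unlimited number of auxiliary vertices. The same construction shows that directed flows cannot be shortcut: a network of any size that preserves its maximum flows within a factor $n^{o(1)}$ needs flow paths with $n^{1/7-o(1)}$ arcs. For hypergraphs, modified on their own vertex set, the loss is neither polylogarithmic nor polynomial. It lies between $2^{\Omega((\log n/\log\log n)^{1/3})}$ and $2^{O(\sqrt{\log n})}$. In terms of the ratio $U$ of total weight to minimum cut, it is $2^{\Theta(\sqrt{\log U})}$ up to a factor $\log n$.

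## 1 Introduction

Spectral clustering replaces a minimization over cuts by a minimization over real vectors. The two optima can be far apart, and the clusters can then be poor. Koutis and Le [13] showed that this defect can be removed by changing the input. Every undirected graph is cut-similar to one in which the two optima agree up to polylogarithmic factors, simultaneously for all generalized cut problems.

Spectral methods are also used for directed graphs [17] and hypergraphs [2, 10], where the Cheeger inequalities have the same square-root loss. It is natural to ask whether modification removes the loss there too. The proof in [13] uses Räcke's cut-approximating trees [15], which are unavailable in these settings [9, 16]. But a maximizer need not come from a tree, so this leaves the question open.

We show that polylogarithmic maximizers exist in neither setting, and that the two settings fail by very different amounts. The obstruction is that some flows stay long in every network with similar cuts. Our results therefore also apply to *flow shortcuts*, whose directed version has been proposed as a route to fast parallel maximum flow [1].

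## 2 Maximizers and Shortcuts: Overview and Context

This section fixes notation, explains the two obstructions, and relates them to earlier work.

### 2.1 Cuts, Energies and Flows

A **network** $G=(V,E,w)$ is a digraph or a hypergraph with positive weights and $n=|V|\ge2$. Its **energy** at $x\in\mathbb R^V$ is, respectively,

$$\mathcal R(G,x)=\sum_{(u,v)\in E}w_{uv}(x_u-x_v)_+^2\qquad\text{or}\qquad \mathcal R(G,x)=\sum_{e\in E}w_e\,\mathrm{osc}_e(x)^2,$$

where $\mathrm{osc}_e(x)=\max_{u,v\in e}(x_u-x_v)$. In both cases $cut_G(S)=\mathcal R(G,\mathbf 1_S)$. Undirected graphs are the hypergraphs whose edges have two vertices.

A network $H$ may have a set $I$ of **auxiliary vertices** in addition to $V$. For $x\in\mathbb R^V$ we then let $\mathcal R(H,x)$ be the least energy of an extension of $x$ to $I$. For undirected graphs this is the Schur complement used in [13].

A **flow** is a weighted collection of paths. It is feasible if no arc or hyperedge carries more than its weight. We write $flow_G(X,Y)$ for the largest value of a feasible flow from $X$ to $Y$. Logarithms are binary.

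### 2.2 Two Obstructions to Shortcutting

A path can be given long-range edges at little cost to its cuts. The difficulty begins when many long paths share capacity.

In our digraph, $K$ designated paths cross at each bottleneck. A network with similar cuts must make their flows share arcs. If one arc did this job for two different crossings of the same path, a flow could enter at the later crossing and leave at the earlier one. We arrange for that connection to be absent from the input. Each crossing then costs a separate arc, however many vertices are added.

Hypergraphs have no directions, so we block unwanted routes by scarcity. We attach many copies of a long gadget to a root through one layer of shared hyperedges. For the copies taking part in a given flow, the intended exits lead to distinct hyperedges, while all other exits lead to a small common set. Joining two such structures at the root doubles the length, and the construction can be repeated.

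### 2.3 Contributions and Perspective

Our first contribution is a polynomial lower bound for directed maximizers and directed flow shortcuts. Hesse [11] used convex sets of directions to show that reachability cannot be shortcut with few extra arcs. Bernstein et al. [1] showed that auxiliary vertices defeat the known lower bounds of that type. They obtained a new lower bound only when paths contain few consecutive auxiliary vertices. They also showed that almost-optimal parallel constructions of flow-preserving shortcuts would give almost-optimal parallel maximum flow. We show that flow-preserving shortcuts with subpolynomial congestion and path length do not exist, at any size.

Our digraph follows Hesse's idea, but also makes paths with one turn unique. It is acyclic, so reductions to acyclic graphs [7] do not avoid it. The reachability conjecture of [1] is unaffected.

Our second contribution is a superpolylogarithmic lower bound for hypergraphs. Undirected graphs have good flow shortcuts [15, 6]. For vertex capacities, which model hypergraphs, Haeupler, Long, Saranurak and Wang [8] obtain congestion $n^{O(\varepsilon)}$ with $2^{O(1/\varepsilon)}$ steps. We show that, without auxiliary vertices, the number of steps must be superpolynomial in $1/\varepsilon$. We know of no earlier lower bound of this kind. The shared layer is an amplified form of the Ruzsa–Szemerédi graphs of Fischer et al. [4], in the spirit of their use in streaming lower bounds [5, 12]. One step of the analysis separates a rank function from all coverage functions, a type of question studied in [3].

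Finally, we give an upper bound for hypergraphs that matches the lower bound in terms of $U$. It adapts known ideas: an expander hierarchy [14] and a doubling recursion as in [8].

## 3 Maximizers, Emulators and Cheeger Inequalities

We give all statements first. The lower bounds are proved in Section 3.4 and the upper bound in Section 4.

### 3.1 Definitions of Network Objects

**Definition 3.1 (Maximizer).** *A network $H$ of the same kind as $G$ is a $\kappa$-maximizer of $G$ if:*

*(i) $\mathcal R(H,\mathbf 1_S)\le\kappa\cdot cut_G(S)$ for all $S\subseteq V$;*

*(ii) $\mathcal R(H,x)\ge\mathcal R(B,x)$ for all $x$ and all networks $B$ of that kind on $V$ with $cut_B\le cut_G$.*

Taking $B=G$ shows that the cuts of $G$ are preserved within a factor $\kappa$. In this language, [13] gives $\kappa=\mathrm{polylog}\,n$ for undirected graphs.

**Definition 3.2 (Emulator).** *A network $H$ of the same kind as $G$ is a $(\kappa,h)$-emulator of $G$ if, for all disjoint $X,Y\subseteq V$:*

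*(i) $flow_H(X,Y)\le\kappa\cdot flow_G(X,Y)$;*

*(ii) $H$ has a feasible flow of value $flow_G(X,Y)$ from $X$ to $Y$ whose paths have at most $h$ edges.*

This asks less than the usual notions of flow shortcut. It involves only single-commodity flows, and $H$ need not contain $G$ or be small.

**Definition 3.3 (Capacity Ratio).** *For a hypergraph, $U$ is the total weight divided by the minimum cut, with $U=\infty$ if the hypergraph is disconnected.*

### 3.2 Bounds for Maximizers and Emulators

**Theorem 3.1 (Directed Flows Cannot Be Shortcut).** *For all integers $K,L\ge2$ there is an acyclic digraph $G_{K,L}$ with unit weights, $n=\Theta(L^7K^{11})$ vertices and $O(Kn)$ arcs, such that every $(\kappa,h)$-emulator of it, with any number of auxiliary vertices, satisfies*

$$h\ge L\,(1-\kappa/K).$$

Taking $K=\lceil2\kappa\rceil$ gives $h=\Omega((n/\kappa^{11})^{1/7})$.

**Theorem 3.2 (Directed Maximizers).** *Every $\kappa$-maximizer of $G_{L,L}$, with any number of auxiliary vertices, has $\kappa\ge L/4=\Omega(n^{1/18})$. Every digraph has an $n$-maximizer.*

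**Theorem 3.3 (Hypergraph Lower Bound).** *For all integers $r\ge d\ge3$ there is a hypergraph with $\log n=O(rd^2\log d)$ and $\log U=O(rd)$ such that, without auxiliary vertices:*

*(a) every $\kappa$-maximizer has $\kappa\ge2^{d-2}$;*

*(b) every $(\kappa,h)$-emulator with $\kappa<2^r$ has $h\ge2^d$.*

With $r=d$, part (a) gives $\kappa=2^{\Omega(\sqrt{\log U})}$ and $\kappa=2^{\Omega((\log n/\log\log n)^{1/3})}$. With $r$ large, part (b) shows that congestion $n^\varepsilon$ forces $\log h=\Omega(1/\sqrt{\varepsilon\log(1/\varepsilon)})$ for small $\varepsilon$.

**Theorem 3.4 (Hypergraph Upper Bound).** *Every hypergraph has a $\kappa$-maximizer without auxiliary vertices, where $\kappa=2^{O(1+\sqrt{\log\min(n,U)})}\log n$.*

### 3.3 Consequences for Cheeger Inequalities

Following [13], let $\lambda(H,B)$ be the infimum of $\mathcal R(H,x)/\mathcal R(B,x)$ over vectors with positive denominator. Let $\phi(H,B)$ be the same infimum over indicator vectors.

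**Corollary 3.1 (The Price of a Linear Cheeger Inequality).** *Suppose that $cut_G(S)\le\mathcal R(H,\mathbf 1_S)\le\alpha\cdot cut_G(S)$ for all $S$, and that $\phi(H,B)\le\beta\lambda(H,B)$ for all $B$. Then the lower bounds on $\kappa$ in Theorems 3.2 and 3.3(a) apply to $\alpha\beta$. Conversely, every hypergraph has such an $H$ with $\alpha,\beta=2^{O(\sqrt{\log n})}$.*

Indeed, the hypotheses make $\beta\cdot H$ an $\alpha\beta$-maximizer. Conversely, a $\kappa$-maximizer satisfies $\phi(H,B)\le\kappa\phi(G,B)\le\kappa\lambda(H,B)$.

### 3.4 Proofs

#### Directed graphs

Consider the group $\Gamma=\mathbb Z_{3LK}\times\mathbb Z_{3LK^2}\times\mathbb Z_{3LK^3}\times\mathbb Z_{3LK^4}\times\mathbb Z_{3L^2K}$. A **point** is a pair $e=(p,y)$ with $0\le p\le L$ and $y\in\Gamma$. We call $p$ its time. The digraph $G_{K,L}$ has an arc $e^-\to e^+$ for every point $e$. For every $1\le p\le L$, $y\in\Gamma$ and **letter** $a\in\{1,\dots,K\}$, it also has the arc

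$$(p-1,y)^+\ \longrightarrow\ \big(p,\ y+(a,a^2,a^3,a^4,pa)\big)^-.$$

A path from time $0$ to time $L$ is determined by its start and a word $a_1\cdots a_L$. A **line** $\pi$ is such a path with a constant word. It runs from a vertex $s_\pi=(0,y)^-$ to a vertex $t_\pi=(L,y')^+$. Every line has $L+1$ points, and every point lies on $K$ lines, one for each letter.

**Lemma 3.1 (Crossings).**

*(a) If the lines $\pi,\pi'$, possibly equal, pass through $e$, then every path from $s_\pi$ to $t_{\pi'}$ uses the arc $e^-\to e^+$.*

*(b) Let $e$ precede $e'$ on $\pi$. If $\pi'\ne\pi$ passes through $e$ and $\pi''\ne\pi$ passes through $e'$, then there is no path from $s_{\pi''}$ to $t_{\pi'}$.*

*Proof.* Let $a,b,c$ be the letters of $\pi,\pi',\pi''$, and let $p,p'$ be the times of $e,e'$. Let $a_1\cdots a_L$ be the word of a path between the stated endpoints. In each comparison below, the two sides are congruent and differ by less than the modulus, so they are equal as integers.

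(a) The word has the same displacement as the word consisting of $p$ letters $a$ followed by $L-p$ letters $b$. Their power sums agree in degrees $0$ to $4$, so $\sum_i(a_i-a)^2(a_i-b)^2=0$. Every letter is therefore $a$ or $b$, which settles the case $a=b$. If $a\ne b$, the first coordinate shows that $a$ occurs $p$ times. The fifth shows that its positions sum to $1+\dots+p$. They are thus the first $p$ positions, and the path passes through $e$.

(b) For every polynomial $F$ of degree at most four, the displacement gives

$$\sum_iF(a_i)=p'F(c)-(p'-p)F(a)+(L-p)F(b).$$

Take $F(z)=(z-b)^2(z-c)^2$. The left side is nonnegative. The right side is negative, since $a\notin\{b,c\}$ and $p'>p$. □

Suppose now that each line $\pi$ has a unit flow $f_\pi$ from $s_\pi$ to $t_\pi$ in a digraph $H$. For a point $e$ on $\pi$, call an arc used by $f_\pi$ **shared at $e$** if the flow of another line through $e$ also uses it. Let $Sh(\pi,e)$ be the set of these arcs, and let $Own(\pi,e)$ be the set of all other arcs used by $f_\pi$.

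**Lemma 3.2 (Disjointness).** *Assume that $H$ connects one vertex of $V$ to another only if $G_{K,L}$ does. For fixed $e$, the $K$ sets $Own(\pi,e)$ are disjoint. For fixed $\pi$, the $L+1$ sets $Sh(\pi,e)$ are disjoint.*

*Proof.* The first claim holds by definition. Suppose that an arc is shared with $\pi'$ at $e$ and with $\pi''$ at a later point $e'$. Follow a path of $f_{\pi''}$ to this arc, and continue along a path of $f_{\pi'}$. This connects $s_{\pi''}$ to $t_{\pi'}$, contradicting Lemma 3.1(b). □

*Proof.* (of Theorem 3.1) Part (ii) of Definition 3.2 provides feasible unit flows $f_\pi$ on paths with at most $h$ arcs. Part (i) shows that Lemma 3.2 applies. By part (i), Lemma 3.1(a) and the max-flow min-cut theorem, each point $e$ has a set $C_e$ of arcs of $H$, of weight at most $\kappa$, that separates $\{s_\pi:\pi\ni e\}$ from $\{t_\pi:\pi\ni e\}$.

Choose an incident pair $(\pi,e)$ uniformly, and then choose a path according to $f_\pi$. The path meets $C_e$. It meets $C_e\cap Own(\pi,e)$ with probability at most $\kappa/K$, by feasibility and the first claim of Lemma 3.2. It meets $Sh(\pi,e)$ with probability at most $h/L$, by the second claim. Hence $1\le\kappa/K+h/L$. □

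*Proof.* (of Theorem 3.2) Let $H$ be a $\kappa$-maximizer. The set of vertices reachable from any vertex of $G_{L,L}$ has cut zero. Its indicator therefore has an extension that decreases along no arc of $H$, so the assumption of Lemma 3.2 holds.

Apply Definition 3.1(ii) with $B$ a single unit arc from $s_\pi$ to $t_\pi$. It shows that the minimum energy $C$ in $H$, subject to $x(s_\pi)=1$ and $x(t_\pi)=0$, is at least $1$. At a minimizer, the vanishing of the partial derivatives says that $w_{uv}(x_u-x_v)_+$ is conserved at every other vertex. This is an acyclic flow of value $C$. Dividing by $C$ gives a unit flow $f_\pi$ with

$$\sum_g f_\pi(g)^2/w_g=1/C\le1,$$

where $g$ ranges over the arcs of $H$.

For a point $e$, let $S_e$ be the set reachable from $\{s_\pi:\pi\ni e\}$ without using $e^-\to e^+$. Its cut is at most $1$, and by Lemma 3.1(a) it contains no $t_\pi$ with $\pi\ni e$. Extend $\mathbf 1_{S_e}$ to a vector $y$ of energy at most $\kappa$, and put $\Delta_e(u,v)=(y_u-y_v)_+$. For $\pi\ni e$, the Cauchy–Schwarz inequality gives

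$$1\le\sum_gf_\pi(g)\Delta_e(g)\le\Big(\sum_{g\in Own(\pi,e)}w_g\Delta_e(g)^2\Big)^{1/2}+\Big(\kappa\sum_{g\in Sh(\pi,e)}\frac{f_\pi(g)^2}{w_g}\Big)^{1/2}.$$

Average over incident pairs. By Lemma 3.2 and concavity, $1\le2\sqrt{\kappa/L}$.

For the upper bound, let $S_i$ be the upper level sets of a vector $x$, and let $\gamma_i$ be the corresponding gaps between consecutive values. If $cut_B\le cut_G$, then

$$\mathcal R(B,x)\le n\sum_i\gamma_i^2\,cut_B(S_i)\le n\sum_i\gamma_i^2\,cut_G(S_i)\le n\,\mathcal R(G,x).$$

So $n\cdot G$ is an $n$-maximizer. □

#### Hypergraphs

Fix $r\ge d\ge3$ and set

$$q=2^{32},\quad Z=\mathbb Z_q^r,\quad M=|Z|,\quad \rho=M^{-1/8}=2^{-4r},\quad \eta=2/M^2.$$

Write $[m]=\{1,\dots,m\}$ and $tv(G,x)=\sum_ew_e\,\mathrm{osc}_e(x)$. The latter equals the integral of $cut_G$ over the level sets of $x$. The following lemma is proved in Section 5.

**Lemma 3.3 (Selector).** *There are an abelian group $A$ with $\log|A|=O(rd\log d)$, a set $N\subseteq Z$ with $|N|\le1/\rho$, and maps $\chi_j:A\to Z$ and $u_j:Z\to A$ for $j\in[M^{3d}]$, such that for all $c\in A$, $k\in Z$ and $j'\ne j$,*

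$$\chi_j(c+u_j(k))=\chi_j(c)+k,\qquad \chi_j(c+u_{j'}(k))\in\chi_j(c)+N.$$

Let $\mu$ be the uniform probability measure on $A$. By the first identity, each fiber of $\chi_j$ has measure $1/M$. For $R\subseteq A$, put $R^+=\{c+u_j(k):c\in R,\ j\in[M],\ k\in Z\}$.

**Lemma 3.4 (Coverage).** *Consider a weighted family of nonempty sets $P\subseteq A$, of total weight at most $5$. Let $g(R)$ be the weight of the sets that meet $R$. Suppose that for all $R\subseteq A$,*

$$g(R)\le4(M\mu(R)+\rho),\tag{1}$$

$$g(R)\le4(\mu(R^+)+\eta).\tag{2}$$

*Then the average of $g(\chi_j^{-1}(b))$ over $j\in[M]$ and $b\in Z$ is at most $26\rho$.*

*Proof.* The average equals $\sum_Pw_P\alpha_P$, where $\alpha_P=\mathbb E_j|\chi_j(P)|/M\le1$.

First include each element in $R$ independently with probability $\rho/M$. Any $P$ with $|P|\ge M/\rho$ is met with probability at least $1/2$. By (1), these sets have total weight at most $16\rho$.

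For each remaining $P$ and each $j\in[M]$, choose $P_j\subseteq P$ with one element from every fiber of $\chi_j$ that meets $P$. For independent uniform $j,j'\in[M]$,

$$\mathbb E|P_j\cap P_{j'}|=\sum_{c\in P}\Pr[c\in P_j]^2\ge\frac{(\alpha_PM)^2}{|P|}\ge\alpha_P^2\rho M.$$

The event $j=j'$ contributes at most $1$ to this expectation.

If $j=j'$, let $R=\emptyset$. Otherwise choose $T,T'\subseteq Z$ by including each element in each set independently with probability $M^{-1/2}$, and let $R=\chi_j^{-1}(T)\cap\chi_{j'}^{-1}(T')$. The at most $M$ elements of $P_j\cap P_{j'}$ have distinct values under both maps. They thus belong to $R$ independently, each with probability $1/M$. Since $1-(1-1/M)^m\ge m/(2M)$ for $m\le M$,

$$\Pr[P\cap R\ne\emptyset]\ge(\alpha_P^2\rho-1/M)/2.$$

When $j\ne j'$, every index differs from at least one of them. Hence $R^+\subseteq\chi_j^{-1}(T+N)\cup\chi_{j'}^{-1}(T'+N)$, and $\mathbb E\mu(R^+)\le2|N|/\sqrt M\le2\rho^3$. Summing over the remaining sets and using (2),

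$$\rho\sum_Pw_P\alpha_P^2\le16\rho^3+8\eta+5/M\le17\rho^3.$$

By Cauchy–Schwarz, they contribute at most $\sqrt{85}\,\rho<10\rho$ to the average. □

**Definition 3.4 (Ladder).** *An $(L,\delta)$-ladder is a hypergraph $D$ with vertex sets $X_\sigma,Y_\sigma$ and vectors $x_\sigma\in[0,L]^{V(D)}$, indexed by $\sigma$ in a finite set $\Sigma$, such that:*

*(i) No $X_\sigma$ meets any $Y_{\sigma'}$. Each of these sets has cut at most $1$, and $flow_D(X_\sigma,Y_\sigma)\ge1$.*

*(ii) The vector $x_\sigma$ equals $L$ on $X_\sigma$ and $0$ on $Y_\sigma$, and $tv(D,x_\sigma)\le(1+\delta)L$.*

*(iii) For every hypergraph $H$ on $V(D)$ with $cut_H\le cut_D+\eta$, the weight of the edges $f$ of $H$ with $\mathrm{osc}_f(x_\sigma)>1$ is at most $\delta$ on average over $\sigma$.*

**Lemma 3.5 (Doubling).** *From an $(L,\delta)$-ladder with $n$ vertices, total weight $\omega$ and $|\Sigma|\le M^{3d}$, one obtains a $(2L,\,2\delta+52\rho)$-ladder with $2|A|^2n+1$ vertices, total weight $2M^2\omega+2$ and $M^3|\Sigma|$ indices.*

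*Proof.* **Construction.** Identify $\Sigma$ with a subset of $[M^{3d}]$. The new hypergraph $D'$ consists of two identical halves that share only a root vertex $z$. Each half contains:

- for each $c=(c_1,c_2)\in A^2$, a copy $D_c$ of $D$, with weights multiplied by $M^2/|A|^2$;
- for each $y\in A^2$, a **root edge** $t_y$ of weight $1/|A|^2$.

The edge $t_y$ consists of $z$ together with the copy of $Y_\sigma$ in $D_c$, for every pair $(\sigma,c)$ such that

$$y=c+(u_\sigma(k),u_j(k'))\quad\text{for some }j\in[M]\text{ and }k,k'\in Z.\tag{3}$$

A new index is a tuple $(\sigma,j,a,b)\in\Sigma\times[M]\times Z\times Z$. It makes the copy $D_c$ **active**, in both halves, if $\chi_\sigma(c_1)=a$ and $\chi_j(c_2)=b$. Let $X'$ be the union of the sets $X_\sigma$ in the active copies of the first half. Let $Y'$ be the same union in the second half. The vector $x'$ equals $L+x_\sigma$ on the active copies of the first half, $L-x_\sigma$ on those of the second half, and $L$ elsewhere.

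**Property (i).** Each half has $|A|^2/M^2$ active copies, and no root edge meets $X'$ or $Y'$. So both sets have cut at most $1$, and they lie in different halves.

Send $M^2/|A|^2$ units from $X_\sigma$ to $Y_\sigma$ in each active copy. Continue to $z$, dividing the flow equally among the $M^2$ root edges given by (3) for the current $\sigma$ and $j$. The element $y$ determines $k=\chi_\sigma(y_1)-a$ and $k'=\chi_j(y_2)-b$, and hence $c$. So each root edge carries $1/|A|^2$. Reversing this flow in the second half completes a feasible unit flow from $X'$ to $Y'$.

**Property (ii).** Let $O_\sigma=V(D)\setminus Y_\sigma$. A root edge can meet $O_\sigma$ in $D_c$ only through a set $Y_{\sigma'}$ with $\sigma'\ne\sigma$. If $\chi_\sigma(c_1)=a$, this forces $\chi_\sigma(y_1)\in a+N$. Therefore:

> (∗) In each half, the root edges that meet $O_\sigma$ in some copy with $\chi_\sigma(c_1)=a$ have total weight at most $|N|/M\le\rho^7$.

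The vector $x'$ is constant on all other root edges. Hence $tv(D',x')\le2L(1+\delta+\rho^7)$.

**Property (iii).** Let $cut_H\le cut_{D'}+\eta$, and fix one half. We show that it accounts for weight at most $\delta+26\rho$.

First consider the edges of $H$ contained in a single copy of this half. Project them to $V(D)$ and divide their weights by $M^2$, obtaining a hypergraph $\bar H$. Taking the same set $S$ in every copy of the half gives

$$M^2cut_{\bar H}(S)\le M^2cut_D(S)+1+\eta,$$

so $cut_{\bar H}\le cut_D+\eta$. Given $\sigma$, each copy is active with probability $1/M^2$. By (iii) for $D$, these edges contribute at most $\delta$.

Call an edge of $H$ **crossing** if it lies in no single copy. For a set $W$ in the fixed half with $z\notin W$, let $m(W)$ be the weight of the crossing edges that meet $W$. We claim that

$$m(W)\le4(cut_{D'}(W)+\eta).\tag{4}$$

To see this, form $W'$ by keeping the part of $W$ in each copy independently with probability $1/2$. A crossing edge that meets $W$ is cut by $W'$ with probability at least $1/4$. Also $cut_{D'}(W')\le cut_{D'}(W)$, because every root edge contains $z$. This proves (4).

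The vector $x'$ is constant on a crossing edge unless that edge meets $O_\sigma$ in an active copy of one of the halves. Fix $\sigma$ and $a$. For a crossing edge $f$, define, in the fixed half,

$$P_f=\{c_2:\ f\text{ meets }O_\sigma\text{ in }D_{(c_1,c_2)}\text{ for some }c_1\in\chi_\sigma^{-1}(a)\}.$$

We verify the hypotheses of Lemma 3.4 for the nonempty sets $P_f$, with weights $w_f$.

- Applying (4) to the union of all copies of the half bounds their total weight by $4(1+\eta)\le5$.
- Let $W$ consist of the sets $O_\sigma$ in the copies with $c\in\chi_\sigma^{-1}(a)\times R$. Then $g(R)=m(W)$. Since $cut_D(O_\sigma)\le1$, edges inside copies contribute at most $M\mu(R)$ to $cut_{D'}(W)$. By (∗), root edges contribute at most $\rho^7$. So (4) gives (1).
- Let $W$ consist of the entire copies with $c_2\in R$. Then $g(R)\le m(W)$. The only edges of $D'$ cut by $W$ are root edges with $y_2\in R^+$. So (4) gives (2).

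By Lemma 3.4, the crossing edges that meet $O_\sigma$ in an active copy of this half have average weight at most $26\rho$. □

*Proof.* (of Theorem 3.3) A single unit edge is a $(1,0)$-ladder with one index. Applying Lemma 3.5 $d$ times gives an $(L,\delta)$-ladder $D$ with

$$L=2^d,\qquad\delta\le52\rho\,2^d\le2^{-r},\qquad\log n=O(rd^2\log d),$$

and total weight $2^{O(rd)}$. Let $G$ be $D$ together with one edge of weight $\eta$ that contains all vertices. Then $\log U=O(rd)$. In both parts of the theorem we have $cut_H\le\kappa\cdot cut_G$, so property (iii) applies to $H/\kappa$. Choose $\sigma$ such that the edges of $H$ with $\mathrm{osc}_f(x_\sigma)>1$ have weight at most $\kappa2^{-r}$.

(a) Integrating over level sets gives $tv(H,x_\sigma)\le\kappa\cdot tv(G,x_\sigma)\le3\kappa L$. Therefore

$$\mathcal R(H,x_\sigma)\le3\kappa L+\kappa2^{-r}L^2\le4\kappa L.$$

Take a feasible unit flow from $X_\sigma$ to $Y_\sigma$ in $G$. Replace each of its paths by an edge of the same weight between its ends. The resulting graph $B$ has $cut_B\le cut_G$ and $\mathcal R(B,x_\sigma)=L^2$. Hence $\kappa\ge L/4$.

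(b) Every path from $X_\sigma$ to $Y_\sigma$ with fewer than $L$ edges uses an edge of oscillation greater than $1$. Such paths carry at most $\kappa2^{-r}<1$ units of flow. □

## 4 A Modification Procedure for Hypergraphs

The procedure below adds weighted cliques to $G$. It searches for sparse cuts exactly, so we use it to prove existence and make no claim about running time. Fix a representative vertex in every edge. Let $G[C]$ consist of the edges contained in $C$.

```
procedure HIERARCHY(G, E_0, d)              ▷ E_0 is a set of edges of G
  Q ← empty graph on V
  for i = 0 : d−1 do
    ν(v) ← weight of the edges of E_i represented by v, for each v
    start from the partition {V}
    while some part C has a subset S with
          cut_{G[C]}(S) < min(ν(S), ν(C∖S)) / (2^d log n) do
      replace C by S and C∖S
    for each part C with ν(C) > 0 and each pair {u,v} in C do
      add weight ν(u)ν(v)/ν(C) to the edge uv of Q
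    E_{i+1} ← the edges of G contained in no part
  return Q
```

For a fixed vector $x$, let $long_G(\gamma)$ be the weight of the edges of $G$ with oscillation greater than $\gamma$.

**Lemma 4.1.** *The graph $Q$ has total weight at most $w(E_0)$, and $cut_Q\le d2^d\log n\cdot cut_G$. Suppose that $x$ oscillates by at most $\gamma$ on each component of $G-E_0$. Then there is an edge set $F$ with*

$$w(F)\le long_G(\gamma)+4\,long_Q(\gamma)+2^{-d^2}w(E_0)$$

*such that $x$ oscillates by at most $5\cdot2^d\gamma$ on each component of $G-F$.*

*Proof.* Charge each split to the $\nu$-mass of the side with fewer vertices. A vertex is charged at most $\log n$ times, so $w(E_{i+1})\le2^{-d}w(E_i)$. The clique on $C$ has weight at most $\nu(C)/2$, and its cut at $S\subseteq C$ is at most $\min(\nu(S),\nu(C\setminus S))$. With the stopping rule, this gives the first two claims.

For each level $i$ and part $C$ with $\nu(C)>0$, let $m_C$ be a $\nu$-median of $x$ on $C$. Call an edge of $E_i$ an outlier if its representative $v\in C$ has $|x_v-m_C|>\gamma$. The clique edges at such a $v$ with oscillation greater than $\gamma$ weigh at least $\nu(v)/2$. So all outliers together weigh at most $4\,long_Q(\gamma)$. Let $F$ consist of the outliers, the edges of $G$ with oscillation greater than $\gamma$, and $E_d$.

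Let $\theta_i$ be the largest oscillation on a component of $G-F-E_i$, so that $\theta_0\le\gamma$. A component of $G-F-E_{i+1}$ lies in one part $C$ of level $i$. If it uses no edge of $E_i$, its oscillation is at most $\theta_i$. Otherwise each of its vertices is connected, in $G-F-E_i$, to one of its edges from $E_i$. The value at that vertex is then within $\theta_i+2\gamma$ of $m_C$. Thus $\theta_{i+1}\le2\theta_i+4\gamma$, which gives $\theta_d\le5\cdot2^d\gamma$. □

*Proof.* (of Theorem 3.4) We construct $H_0$ with $cut_{H_0}=O(d2^d\log n)\cdot cut_G$ and the following property. For every $x$ and $\gamma>0$, with $\Lambda=long_{H_0}(\gamma)$, there is an edge set $F$ of weight at most $6\Lambda$ such that $x$ oscillates by at most $5\cdot2^d\gamma$ on each component of $G-F$.

This suffices. Let $cut_B\le cut_G$, and let $S$ be a uniformly random union of components of $G-F$. Then $cut_B(S)\le w(F)$, and any edge of $B$ that meets two components is cut with probability at least $1/2$. Hence $long_B(5\cdot2^d\gamma)\le12\,long_{H_0}(\gamma)$. Integrating against $2\gamma\,d\gamma$ gives $\mathcal R(B,x)\le300\cdot4^d\,\mathcal R(H_0,x)$. So a multiple of $H_0$ is an $O(d8^d\log n)$-maximizer.

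**The bound in terms of $U$.** Take the least $d\ge1$ with $2^{d^2}\ge U$. Let $H_0$ be the sum of $G$, the output of HIERARCHY$(G,E,d)$, and one edge containing all vertices, with weight equal to the minimum cut. If $\mathrm{osc}_V(x)\le\gamma$, take $F=\emptyset$. Otherwise $2^{-d^2}w(E)\le\Lambda$, and Lemma 4.1 provides $F$.

**The bound in terms of $n$.** Take the least $d$ with $2^{d^2}\ge n^2$. For every $k=n^i$ with $i\in\mathbb Z$, form a partition $\mathcal P_k$ by starting from $\{V\}$ and splitting any part $C$ along a nontrivial cut of $G[C]$ of weight less than $k$, while one exists. The edges contained in no part weigh at most $kn$ in total.

Let $G_k$ consist of the edges inside parts of $\mathcal P_{k/n^2}$. Run HIERARCHY on $G_k$, with $E_0$ the set of its edges contained in no part of $\mathcal P_k$. Let $H_k$ be the output together with each part of $\mathcal P_k$ as an edge of weight $k$. The total weight of $H_k$ is at most $2kn$, and $H_k$ has only singleton edges for large $k$. Discarding singletons, we may define $H_0=G+\sum_kH_k$.

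Let $c=cut_G(S)$. A scale $k>n^2c$ contributes nothing to $cut_{H_0}(S)$, since $S$ splits no part of $\mathcal P_{k/n^2}$ or $\mathcal P_k$. The scales $k\le c/n$ contribute at most $4c$ in total. Each of the at most three other scales contributes at most $(1+d2^d\log n)c$. This proves the cut bound.

If $\Lambda=0$, take $F=\emptyset$, because for small $k$ the parts of $\mathcal P_k$ are the components of $G$. Otherwise choose $k$ with $k/n\le\Lambda<k$. Each part of $\mathcal P_k$ then has oscillation at most $\gamma$, so Lemma 4.1 applies to $G_k$. It gives an edge set of weight at most $4\Lambda+k/n$. Adding the edges outside $G_k$, which weigh at most $k/n$, gives $F$. □

## Conclusion

Spectral modification costs a polylogarithmic factor in undirected graphs, a factor $2^{(\log n)^{\Theta(1)}}$ in hypergraphs, and a polynomial factor in directed graphs. In the directed case, no number of auxiliary vertices allows flows to be shortened to subpolynomial length at subpolynomial congestion.

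Three questions remain. We have not determined the directed exponents. For hypergraphs our bounds match in terms of $U$, but the exponent of $\log n$ lies between $1/3$ and $1/2$. Finally, Theorem 3.3 does not cover auxiliary vertices, and we do not know whether they restore a polylogarithmic bound for hypergraphs.

## References

[1] A. Bernstein, H. Fleischmann, M. Probst Gutenberg, B. Haeupler, G. Hoppenworth, Y. Jiang, G. Z. Li, S. Pettie, T. Saranurak, and L. Schiller. Reviving Thorup's shortcut conjecture. Preprint, 2025.

[2] T.-H. H. Chan, A. Louis, Z. G. Tang, and C. Zhang. Spectral properties of hypergraph Laplacian and approximation algorithms. *J. ACM*, 2018.

[3] N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. Preprint, 2013.

[4] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, 2002.

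[5] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.

[6] B. Haeupler, D. E. Hershkowitz, J. Li, A. Roeyskoe, and T. Saranurak. Low-step multi-commodity flow emulators. In *STOC*, 2024.

[7] B. Haeupler, Y. Jiang, and T. Saranurak. DAG projections: Reducing distance and flow problems to DAGs. arXiv:2604.04752, 2026.

[8] B. Haeupler, Y. Long, T. Saranurak, and S. Wang. Length-constrained directed expander decomposition and length-constrained vertex-capacitated flow shortcuts. In *ESA*, 2025.

[9] M. Hajiaghayi, R. Kleinberg, T. Leighton, and H. Räcke. Oblivious routing on node-capacitated and directed graphs. In *SODA*, 2005.

[10] M. Hein, S. Setzer, L. Jost, and S. Rangapuram. The total variation on hypergraphs: Learning on hypergraphs revisited. In *NIPS*, 2013.

[11] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *SODA*, 2003.

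[12] M. Kapralov. Better bounds for matchings in the streaming model. In *SODA*, 2013.

[13] I. Koutis and H. Le. Spectral modification of graphs for improved spectral clustering. In *NeurIPS*, 2019.

[14] M. Pătraşcu and M. Thorup. Planning for fast connectivity updates. In *FOCS*, 2007.

[15] H. Räcke. Minimizing congestion in general networks. In *FOCS*, 2002.

[16] H. Räcke, R. Schwartz, and R. Stotz. Trees for vertex cuts, hypergraph cuts and minimum hypergraph bisection. In *SPAA*, 2018.

[17] Y. Yoshida. Nonlinear Laplacian for digraphs and its applications to network analysis. In *WSDM*, 2016.

## 5 Supplementary Proof

*Proof.* (of Lemma 3.3) Let $\ell=3200qd$. For every index $j\in[M^{3d}]$ and block $i\in[r]$, choose an independent uniform word of length $\ell$ over an alphabet of size $6q$. Encode it as a vector $v_{j,i}\in\{0,1\}^{6q\ell}$ with $\ell$ ones, so that inner products count agreements between words.

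Call block $i$ close for $j\ne j'$ if $\langle v_{j,i},v_{j',i}\rangle\ge\ell/q$. This has probability at most

$$\binom{\ell}{\ell/q}(6q)^{-\ell/q}\le(\mathrm e/6)^{\ell/q}\le2^{-3200d}.$$

A given pair therefore has more than $r/16$ close blocks with probability at most $2^r2^{-200dr}$. There are fewer than $M^{6d}=2^{192dr}$ pairs, so we may fix a choice in which no pair does.

Let $A=(\mathbb Z_{q\ell}^{6q\ell})^r$, so that $\log|A|=O(rd\log d)$. Represent each coordinate $k_i$ of $k\in Z$ in $\{0,\dots,q-1\}$, and define

$$\chi_j(c)_i=\left\lfloor\frac{\langle v_{j,i},c_i\rangle\bmod q\ell}{\ell}\right\rfloor,\qquad u_j(k)_i=k_i\,v_{j,i}.$$

Adding $u_j(k)$ raises the $i$th inner product by $k_i\ell$, which proves the first identity. Adding $u_{j'}(k)$ raises it by a nonnegative amount less than $\ell$ in each block that is not close. The corresponding coordinate of $\chi_j$ then changes by $0$ or $1$ modulo $q$.

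We may thus take $N$ to be the set of vectors with at most $r/16$ coordinates outside $\{0,1\}$. Its size is at most $2^r\cdot2^r\cdot q^{r/16}=2^{4r}=1/\rho$. □
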